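# Hierarchical barycentric aggregation of sampled models in the Wasserstein space and a variational description of its inconsistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the real line, a barycenter of Wasserstein barycenters is again a barycenter of the original models, and its calibration from samples is consistent. We ask what becomes of repeated aggregation when the sampled models are multivariate. For three or more independently sampled models in dimension at least two, under a mild assumption on their densities, we prove that the class of all repeated aggregates converges almost surely, and we identify the limit. It consists of all weighted averages, under arbitrary dependence, of laws dominated by the models in convex order. In particular, three large samples from one Gaussian law can be aggregated to approximate any law that it dominates, including a point mass, using only uniquely defined barycenters of pairs. The calibration problems Γ-converge to a relaxation of the population problem, and the estimators converge to its unique minimizer.

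## 1 Introduction

Wasserstein barycenters (Agueh and Carlier, 2011) combine probabilistic models by averaging the positions of their mass, with weights that can be fitted to a target distribution (Bonneel et al., 2016; Werenski et al., 2022). Androulakis, Papayiannis and Yannacopoulos (2025) study this calibration on the real line, for a fixed library of models, each known through a sample of size $n$. They prove that the empirical barycenters converge uniformly in the weights, and that the calibration problem Γ-converges to its population version. One of their motivations is a network of agents whose information is repeatedly reweighted.

In such a network, an aggregate may itself be passed on as a model. On the line this changes nothing, because an average of averages of quantile functions is again such an average. In higher dimensions barycenters are not associative, and each round can produce new distributions. *Does consistency survive if the sampled models may be aggregated repeatedly?* The simplest case is that of three agents who sample the same law $\mu$. The population class is $\{\mu\}$, and one might expect everything that the agents can build to be close to $\mu$.

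Earlier work does not decide this. Barycenters are stable under perturbation of their inputs (Le Gouic and Loubes, 2017), and iterated barycenters agree with ordinary ones for compatible families (Boissard et al., 2015). Several familiar classes of multivariate laws are not preserved by barycenters (Santambrogio and Wang, 2016; Zobel and Munk, 2026). Geodesic convex hulls have been studied in the Wasserstein space of the line (Kloeckner, 2010) and in generic Riemannian manifolds (Lytchak and Petrunin, 2021).

The closest result is due to Cavagnari, Savaré and Sodini (2023). In dimension at least two, a geodesically convex functional is convex along *all* couplings if it is continuous, or if it has a suitable core of discrete measures. Those hypotheses supply a rich family of configurations from the outset. Here we start from three measures, and the analogous conclusion fails for some triples, so it has to come from the sampling noise.

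We show that it does. The class of repeated aggregates of the samples converges to the closed hull of the population models under averaging along all couplings (Theorem 1). Calibration therefore converges to a relaxed problem (Theorem 2). The conditions of at least two dimensions and at least three models are both necessary. As a by-product, we determine the closed geodesic convex hull of a generic triple of measures (Theorem 3). The proof first describes the class generated by almost every library of point clouds exactly, through a partition of the points into blocks. It then shows that a rare local event creates a block which absorbs almost the whole sample.

Section 2 sets up the problem, and Section 3 proves the convergence results. Section 4 gives examples and the geometric consequence, and Section 5 concludes. Four auxiliary lemmas are proved in Appendix A.

## 2 The hierarchical aggregation setup in Wasserstein space

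Let $\mathcal P_2(\mathbb R^d)$ carry the quadratic Wasserstein distance $\mathcal W_2$, and let $d_H$ be the associated Hausdorff distance. A barycenter of $\nu_1,\dots,\nu_m$ with weights $\mathbf w$ in the unit simplex $\Delta_m$ is a minimizer of $\sum_k w_k\mathcal W_2^2(\cdot,\nu_k)$.

For a set $\mathcal A$ of measures, let $\mathrm{Bar}(\mathcal A)$ consist of all barycenters of finitely many members of $\mathcal A$. Let $\mathrm{Bar}_0(\mathcal A)$ consist only of the barycenters of two members joined by a unique optimal plan. For a library $\mathcal M=\{\mu_1,\dots,\mu_J\}$, the *hierarchical classes* are

$$\mathcal H_0(\mathcal M)=\overline{\bigcup_{k\ge1}\mathrm{Bar}_0^k(\mathcal M)},\qquad \mathcal H(\mathcal M)=\overline{\bigcup_{k\ge1}\mathrm{Bar}^k(\mathcal M)}.$$

For $d=1$, both equal the usual barycentric class.

Write $\nu\preceq\mu$ if $\int f\,d\nu\le\int f\,d\mu$ for every convex $f$. The *relaxed class* is

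$$\mathcal C(\mathcal M)=\Big\{\mathrm{Law}\Big(\sum_{j=1}^Jw_jZ_j\Big):\ \mathbf w\in\Delta_J,\ \ \mathrm{Law}(Z_j)\preceq\mu_j\Big\},$$

where the dependence between the $Z_j$ is arbitrary. By Lemma 1 it is compact, and $\mathcal H_0(\mathcal M)\subset\mathcal H(\mathcal M)\subset\mathcal C(\mathcal M)$.

**Assumption 1.** We have $d\ge2$ and $J\ge3$. Each $\mu_j\in\mathcal P_2(\mathbb R^d)$ has a density $f_j$ that is continuous and positive on an open set $O_j$ with $\mu_j(O_j)=1$, and $O_1$ is connected. The library $\mathcal M_n=\{\mu_{1,n},\dots,\mu_{J,n}\}$ consists of the empirical measures of $J$ independent i.i.d. samples of size $n$ from these models.

Let $\mu_0\in\mathcal P_2(\mathbb R^d)$ be any target, with an estimate $\mu_{0,n}\to\mu_0$ a.s., for instance its empirical measure. The hierarchical calibration problem is

$$\min_{\nu\in\mathcal H_n}\ \tfrac12\mathcal W_2^2(\nu,\mu_{0,n}),\tag{1}$$

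where $\mathcal H_n$ stands for either $\mathcal H_0(\mathcal M_n)$ or $\mathcal H(\mathcal M_n)$.

## 3 The limit of the hierarchical estimator under a variational setting

### 3.1 Preliminaries on optimal matchings

The symmetric group $\mathfrak S_n$ acts orthogonally on $E=(\mathbb R^d)^n$ by permuting coordinates. For $x\in E$ put $\mathsf e(x)=\frac1n\sum_i\delta_{x_i}$. Let $\mathcal R$ be the set of *regular* configurations, those whose coordinates are distinct.

A permutation $\sigma$ is *optimal* for $(x,y)$ if it maximizes $\langle x,\sigma y\rangle$. By Birkhoff's theorem, the optimal plans between $\mathsf e(x)$ and $\mathsf e(y)$ are the mixtures of those induced by optimal permutations. If the identity is optimal, comparison with a transposition gives

$$\langle x_i-x_l,\ y_i-y_l\rangle\ge0\qquad(i\ne l).\tag{2}$$

We call $x,y$ *aligned* if the identity is the only optimal permutation. Then (2) is strict, the segment $[x,y]$ lies in $\mathcal R$, and $\mathsf e([x,y])$ is the set of barycenters of the pair. Being aligned is an open condition, and a regular point is aligned with itself.

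Closed balls in $\mathbb R^d$ are written $\mathbb B(z,r)$. The open ball with diameter $[a,b]$ is

$$D(a,b)=\{z:\langle z-a,z-b\rangle<0\}.$$

### 3.2 The hierarchical class of a library of point clouds

We study the class through its preimage in $E$. Hulls in complete flat manifolds are described through convex components of their preimages in *Convex hulls in polyhedral spaces* (2027), and our convexity step is of the same nature. For our purpose, the key point is to identify the symmetry group of a component.

**Proposition 1.** *For Lebesgue-almost every $(x^1,\dots,x^J)\in E^J$ the following holds, once each $x^j$ has been relabelled to be aligned with $x^1$. There is a partition of $\{1,\dots,n\}$ into blocks such that, if $Y$ is the group of all permutations preserving each block and*

$$K=\mathrm{conv}\{\sigma x^j:\ \sigma\in Y,\ 1\le j\le J\},$$

*then:*

*(i) $\mathcal H_0(\{\mathsf e(x^1),\dots,\mathsf e(x^J)\})=\mathsf e(K)$;*

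*(ii) every pair of points of $K$ has an optimal permutation in $Y$.*

*Proof.* We discard the null set on which, for some $j\ge2$, two of the numbers $\langle x^1,\sigma x^j\rangle$ coincide. The relabelling is then possible. One more null set is discarded in Step 3.

*Step 1: the component.* Let $H$ be the preimage under $\mathsf e$ of the class on the left of (i). It is closed and $\mathfrak S_n$-invariant. It contains $[x,y]$ whenever $x,y\in H$ are aligned, as follows by approximating $x$ and $y$ with aggregates of finite depth.

Each point of $H\cap\mathcal R$ is the centre of an open ball in which all pairs are aligned, and $H$ meets this ball in a convex set. Let $U$ be the connected component of $H\cap\mathcal R$ containing $x^1$. It contains every $x^j$, and $\overline U\cap\mathcal R=U$.

The affine hull of the local convex pieces is locally constant, so along $U$ it equals $A=\mathrm{aff}\,U$. The interior $U^\circ$ of $U$ in $A$ meets each of the above balls centred in $U$ in a convex set, which is dense in the local piece. Hence $U^\circ$ is connected and dense in $U$. Put $G=\{\sigma:\sigma U=U\}$.

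*Step 2: optimal permutations.* We claim that

$$\text{every pair in }\overline U\text{ has an optimal permutation in }G.\tag{3}$$

For $\sigma\ne\sigma'$, the polynomial $\langle x,\sigma y-\sigma'y\rangle$ on $A\times A$ is nonzero at $(x^1,x^2)$. So the pairs with a unique optimal permutation $\sigma$ are dense in $U^\circ\times U^\circ$. For such a pair, $[x,\sigma y]\subset H\cap\mathcal R$ joins the components $U$ and $\sigma U$, and thus $\sigma\in G$. Passing to the limit gives (3).

Lemma 2 now shows that $\overline U$ is convex.

*Step 3: the group.* Take the orbits of $G$ as blocks, so that $G\subset Y$. Averaging over $G$ and averaging over $Y$ give the same orthogonal projection $P$, which replaces each coordinate by the centroid of its block. By averaging, choose $p=Pp$ in the relative interior of $\overline U$. The linear space $V=A-p$ is $G$-invariant.

Let $v=x^1-Px^1$, let $\Pi$ be the orthogonal projection onto $(\mathrm{span}\,Gv)^\perp$, and let $u=\Pi(x^2-Px^2)$. Then $u,v\in V\cap\ker P$. For small $t>0$, the points $p+tu$ and $p+tv$ lie in $\overline U$, and

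$$\langle p+tu,\sigma(p+tv)\rangle=|p|^2+t^2\langle u,\sigma v\rangle\qquad(\sigma\in Y).$$

The last inner product vanishes for $\sigma\in G$, so by (3) it is nonpositive for all $\sigma\in Y$. Its average over $Y$ is $\langle u,Pv\rangle=0$. Since $\Pi\sigma v\in\ker P$, we obtain

$$\langle x^2,\Pi\sigma v\rangle=\langle u,\sigma v\rangle=0\qquad(\sigma\in Y).$$

The vector $\Pi\sigma v$ is determined by $x^1$, $\sigma$ and $G$. There are finitely many permutations, subgroups and relabellings of $x^2$. Hence, outside a null set, this orthogonality forces $\Pi\sigma v=0$.

It follows that $\sigma v\in V$, so $\sigma x^1=Px^1+\sigma v\in A$. For small $t>0$, both $y=(1-t)p+tx^1$ and $\sigma y$ therefore lie in $\overline U$. They are regular for all but finitely many $t$, and then both lie in $U$. Thus $\sigma\in G$, and $G=Y$.

*Step 4: conclusion.* By convexity, $K\subset\overline U\subset H$, and (3) gives (ii). By (ii), the compact set $\mathsf e(K)$ is stable under $\mathrm{Bar}_0$. It contains the library, which proves (i). ∎

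Property (ii) restricts the blocks severely. For a block $B$, let $c_B^j$ be the centroid of $(x_i^j)_{i\in B}$, and let $C_B=\mathrm{conv}\{x_i^1:i\in B\}$.

**Proposition 2.** *In the setting of Proposition 1:*

*(i) $\langle c^2_{B'}-c^2_B,\ c^3_{B'}-c^3_B\rangle\ge0$ for any blocks $B,B'$;*

*(ii) if $a,b\in C_B$ satisfy $\langle a-c_B^1,b-c_B^1\rangle\ge0$ and $x_l^1\in D(a,b)$, then $l\in B$.*

*Proof.* The points $Px^2,Px^3\in K$ are fixed by $Y$. The identity is therefore optimal for them, and (2) gives (i).

For (ii), we may assume $m=|B|\ge2$. Write $c=c_B^1$ and fix $i\in B$. Put $\alpha_i=1$ and $\alpha_k=-1/(m-1)$ for the other $k\in B$. Let $x(a)$ agree with $x^1$ outside $B$, with $x(a)_k=c+\alpha_k(a-c)$ on $B$. If $a=x_k^1$ with $k\in B$, then $x(a)$ is the average of $\sigma x^1$ over the permutations of $B$ sending $k$ to $i$. Since $x(a)$ is affine in $a$, it lies in $K$ for every $a\in C_B$.

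For $\sigma\in Y$, the block $B$ contributes

$$m|c|^2+\langle a-c,b-c\rangle\sum_{k\in B}\alpha_k\alpha_{\sigma^{-1}(k)}$$

to $\langle x(a),\sigma x(b)\rangle$. By Cauchy–Schwarz, the identity maximizes this contribution and that of every other block. It is therefore optimal in $\mathfrak S_n$, and (2) gives $\langle a-x_l^1,b-x_l^1\rangle\ge0$ for $l\notin B$. ∎

### 3.3 Emergence of a giant block

From now on the $x^j$ are the samples, labelled as in Proposition 1. By Proposition 2(ii), each $C_B$ is *absorbing* in the sense of Lemma 3. That lemma shows that a block must lie next to an empty region of comparable size, which is unlikely if the block is large. The main task is thus to create one large block. This pattern of nucleation and growth is familiar from bootstrap percolation (Aizenman and Lebowitz, 1988).

**Proposition 3.** *Under Assumption 1, almost surely there are blocks $B_n$ with $|B_n|/n\to1$.*

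*Proof.* Put $h=n^{-1/d}$ and $\varepsilon=1/100$, and let $\kappa$ be the constant of Lemma 3. Fix $Q_1=\mathbb B(\xi,r_0)$ with $\mathbb B(\xi,5r_0)\subset O_1$. Let $\rho=Rh$, where the constant $R\ge\sqrt d$ is chosen in Step 2. Throughout, $n$ is large.

We say that $l$ is *within $r$* of $i$ if $|x_l^1-x_i^1|\le r$. A *hole* is a ball containing no point of $x^1$. An index $i$ is *good* if $x_i^1\in Q_1$ and, for every $s\in[\rho,r_0]$, the ball $\mathbb B(x_i^1,4s)$ contains no hole of radius $\kappa\varepsilon s$.

Let $u_2=(e_1+2e_2)/\sqrt5$ and $u_3=(e_1-2e_2)/\sqrt5$. An index $i$ is *twisted* if

$$\big|x_l^j-x_i^j-\langle u_j,x_l^1-x_i^1\rangle u_j\big|\le\varepsilon\rho\quad\text{for }j=2,3\text{ and all }l\text{ within }2\rho\text{ of }i.\tag{4}$$

*Step 1: a good twisted index forces a macroscopic block.* Let $i$ be good and twisted. Goodness provides $l$ with $|x_l^1-x_i^1-\rho e_1|\le\varepsilon\rho$. Let $B\ni i$ and $B'\ni l$ be their blocks, and suppose that $C_B$ and $C_{B'}$ both have diameter at most $r_0$.

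If one of them had diameter $s'\ge\varepsilon\rho$, Lemma 3(ii) would contradict goodness at $s=\max(\rho,s')$. So both diameters are below $\varepsilon\rho$. Averaging (4) over the two blocks gives

$$\big|c_{B'}^j-c_B^j-\rho u_j/\sqrt5\big|\le5\varepsilon\rho\qquad(j=2,3).$$

The inner product in Proposition 2(i) is then at most $\rho^2(-\frac3{25}+10\varepsilon+25\varepsilon^2)<0$, a contradiction. Hence some $C_B$ has diameter greater than $r_0$ and comes within $2\rho$ of $Q_1$.

*Step 2: many indices are well behaved.* Let $\alpha=\mu_1(Q_1)$ and $\eta=\alpha/22$. For $j=2,3$, choose a compact $Q_j\subset O_j$ with $\mu_j(Q_j)>1-\eta$. Choose $\beta$ such that $\beta^{-1}\le f_j\le\beta$ on a neighbourhood of $Q_j$, for $j=1,2,3$. Almost surely, for large $n$, at least $(\alpha-3\eta)n$ indices satisfy $x_i^j\in Q_j$ for all three $j$.

Partition $\mathbb R^d$ into cubes of side $h$, called cells. Only $O(n)$ cells meet $Q_j$, and each of them has $\mu_j$-mass at most $\beta/n$. For $\theta<1/\beta$, the probability that some family of at most $\theta n$ of them contains $\eta n$ or more points of $x^j$ is at most $2^{O(n)}(\beta\theta)^{\eta n}$. Fix $\theta>0$ making this summable. Then, almost surely for large $n$,

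$$\text{any }\theta n\text{ or fewer cells contain at most }\eta n\text{ of the points of }x^j\text{ in }Q_j.\tag{5}$$

We next choose $R$. For each index with $x_i^1\in Q_1$ that is not good, select a ball $\mathbb B(x_i^1,4s_i)$ witnessing this. It contains the cell of $x_i^1$. By Vitali's covering lemma, the total volume of these cells is at most a constant times that of a disjoint family of holes in $\mathbb B(\xi,5r_0)$, each of radius at least $\kappa\varepsilon\rho$.

A proportion at least $2^{-d}$ of each such hole is filled by empty cubes of a fixed grid of side $\kappa\varepsilon\rho/(2\sqrt d)$. The expected volume of all empty cubes of that grid inside $\mathbb B(\xi,5r_0)$ is $O(e^{-\gamma R^d})$, where $\gamma>0$ and the implied constant do not depend on $R$ or $n$. Moving one sample point changes this volume by $O(R^d/n)$. Take $R$ large. By McDiarmid's inequality and the Borel–Cantelli lemma, the points of $Q_1$ with indices that are not good then eventually occupy at most $\theta n$ cells, almost surely.

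For $j=2,3$, the pairs $(x_l^1,x_l^j)$ are cyclically monotone. Rockafellar's construction gives a finite convex function $\phi_j$, depending measurably on the data, with $x_l^j\in\partial\phi_j(x_l^1)$ for all $l$. After adding the squared distance to the convex hull of the first sample, its conjugate $\phi_j^*$ is also finite.

Let $\Lambda\ge2$ and $M$ be integers, and put $L=18\Lambda$. Call $i$ *uncrowded* if at most $M$ indices are within $2L\rho$ of it. Call $i$ *flexible* if it is good and uncrowded and, for $j=2,3$, we have $x_i^j\in Q_j$ and

$$\begin{aligned}\partial\phi_j(\mathbb B(x_i^1,r))&\subset\mathbb B(x_i^j,\Lambda r)\quad\text{for }r=3\rho\text{ and }r=L\rho,\\ \partial\phi_j^*(\mathbb B(x_i^j,3\rho))&\subset\mathbb B(x_i^1,3\Lambda\rho).\end{aligned}\tag{6}$$

Consider the indices with $x_i^j\in Q_j$ for all three $j$. By Lemma 4, the points at which any one of the six conditions in (6) fails occupy $O(n/\Lambda)$ cells. The constant is independent of the radius, because all the radii are at least $h$. Fix $\Lambda$ so that this is at most $\theta n$. By double counting, the crowded points occupy $O((LR)^dn/M)$ cells. Fix $M$ so that this too is at most $\theta n$.

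Eight applications of (5) show that, almost surely for large $n$,

$$\text{at least }(\alpha-11\eta)n=\alpha n/2\text{ indices are flexible.}\tag{7}$$

*Step 3: a flexible index can be twisted without changing the matchings.* Let $i$ be flexible, let $j\in\{2,3\}$, and put $\ell(z)=\phi_j(x_i^1)+\langle x_i^j,z-x_i^1\rangle$. By (6),

$$\phi_j\le\ell+9\Lambda\rho^2\ \text{ on }\mathbb B(x_i^1,3\rho),$$

and $\phi_j^*(x_i^j+w)\le\phi_j^*(x_i^j)+\langle x_i^1,w\rangle+9\Lambda\rho^2$ for $|w|\le3\rho$. Inserting the second bound into Young's inequality and optimizing over $w$ gives

$$\phi_j(z)\ge\ell(z)+3\rho|z-x_i^1|-9\Lambda\rho^2\qquad(z\in\mathbb R^d).$$

Let $g$ be the convex function with $g(0)=0$ whose derivative is $t$ truncated to $[-2\rho,2\rho]$. Define

$$\psi(z)=\ell(z)+9\Lambda\rho^2+g(\langle u_j,z-x_i^1\rangle).$$

Since $0\le g(t)\le2\rho|t|$, we have $\psi\ge\phi_j$ on $\mathbb B(x_i^1,2\rho)$ and $\psi<\phi_j$ outside $\mathbb B(x_i^1,L\rho)$.

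Replace $x_l^j$ by $\nabla\psi(x_l^1)$ whenever $\psi(x_l^1)\ge\phi_j(x_l^1)$. The new coordinates are subgradients of the convex function $\max(\phi_j,\psi)$, so the identity remains optimal between $x^1$ and the new configuration. The left side of (4) is now zero. Only indices $l\ne i$ within $L\rho$ of $i$ have moved, and their old and new positions lie in $\mathbb B(x_i^j,\Lambda L\rho)$.

Taking a maximum of three functions, we can do this simultaneously at two flexible indices more than $2L\rho$ apart.

*Step 4: some good index is twisted.* Condition on $x^1$. The labelled samples $x^2,x^3$ are then independent, with densities $n!\prod_lf_j(y_l)$ on the convex cone

$$\mathcal N=\{y\in E:\text{ the identity is optimal for }(x^1,y)\}.$$

Let $\Omega_0$ be the event that no good index is twisted. Let $T$ range over the pairs of good, uncrowded indices more than $2L\rho$ apart. These pairs are determined by $x^1$. Let $\Omega_T$ be the event that both members of $T$ are twisted and every good twisted index is within $2L\rho$ of one of them. On $\Omega_T$ there are at most $2M$ good twisted indices, and they include $T$. So each outcome belongs to at most $\binom{2M}2$ of the events $\Omega_T$.

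With $\lambda=\varepsilon/(2\Lambda L)$, we claim that

$$\mathbb P(\Omega_T\mid x^1)\ge\lambda^{4dM}\beta^{-8M}\ \mathbb P(\Omega_0,\ \text{both members of }T\text{ are flexible}\mid x^1).\tag{8}$$

Let $I$ be the set of indices outside $T$ within $L\rho$ of a member of $T$, so that $|I|\le2M$. Fix all coordinates of $x^2,x^3$ outside $I$. Let $\mathcal S$ be the corresponding section of the event on the right of (8), and suppose it is nonempty. By (6), $\mathcal S$ lies in a product $W$ of balls of radius $\Lambda L\rho$, centred at the fixed points $x_i^j\in Q_j$ with $i\in T$.

Apply Step 3 to one element of $\mathcal S$, obtaining $\tilde y\in W$. By convexity, every element of $(1-\lambda)\tilde y+\lambda\mathcal S$ lies in $W$ and completes the fixed coordinates to a point of $\mathcal N\times\mathcal N$. Each of its coordinates is at distance at most $\varepsilon\rho$ from that of $\tilde y$, so both members of $T$ are twisted. Whether an index farther than $2L\rho$ from both members is twisted depends only on the fixed coordinates. Hence this set lies in the section of $\Omega_T$.

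Its volume is $\lambda^{2d|I|}$ times that of $\mathcal S$, and the product of the densities varies on $W$ by a factor of at most $\beta^{4|I|}$. Integration over the fixed coordinates proves (8).

On the event (7), at least $\frac{\alpha n}4(\frac{\alpha n}2-M)$ pairs $T$ are flexible. Summing (8) over $T$ shows that $\Omega_0$ and (7) occur together with probability $O(n^{-2})$. By the Borel–Cantelli lemma, almost surely a good twisted index exists for all large $n$.

*Step 5: the macroscopic block takes almost all points.* Let $B_n$ be the block given by Step 1. Every subsequence of $(C_{B_n})$ has a further subsequence with a Kuratowski limit $C$. This set is closed and convex, meets $Q_1$, and has at least two points. The first sample almost surely becomes dense in $O_1$, so Lemma 3(i) gives $\partial C\cap O_1=\emptyset$. Since $O_1$ is connected, $O_1\subset C$.

Consequently, each compact $Q\subset O_1$ lies in the interior of $C_{B_n}$ for large $n$. An interior point of $C_{B_n}$ other than its centroid $c^1_{B_n}$ lies in $D(a,c^1_{B_n})$ for some $a\in C_{B_n}$. By Proposition 2(ii), $B_n$ contains all but at most one of the indices with $x_i^1\in Q$. Letting $Q$ exhaust $O_1$ completes the proof. ∎

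### 3.4 Γ-convergence of the sequence of problems (1)

Inside the giant block, the samples can be averaged along arbitrary matchings. This identifies the limit of the feasible sets.

**Theorem 1.** *Under Assumption 1, for either choice of $\mathcal H_n$,*

$$d_H\big(\mathcal H_n,\ \mathcal C(\mathcal M)\big)\to0\qquad\mathbb P\text{-a.s.}$$

*Proof.* Fix an outcome for which Proposition 3 holds and $\mathcal W_2(\mu_{j,n},\mu_j)\to0$ for all $j$. By Lemma 1, $\mathcal H_n\subset\mathcal C(\mathcal M_n)$ and $d_H(\mathcal C(\mathcal M_n),\mathcal C(\mathcal M))\to0$.

It remains to show that $\mathrm{dist}(\nu,\mathcal H_0(\mathcal M_n))\to0$ uniformly on $\mathcal C(\mathcal M)$. These functions are 1-Lipschitz and $\mathcal C(\mathcal M)$ is compact, so a dense set of $\nu$ suffices. By Lemma 1, we may take $\nu=\mathrm{Law}(\sum_{k=1}^m\lambda_kZ_k)$ with $\lambda\in\Delta_m$ and $Z_k\sim\mu_{j_k}$.

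Choose $z^1,\dots,z^m\in E$, depending on $n$, such that the empirical measure of the tuples $(z_i^1,\dots,z_i^m)$ converges in $\mathcal W_2$ to the law of $(Z_1,\dots,Z_m)$. There are permutations $\pi_k$ with $|z^k-\pi_kx^{j_k}|^2=o(n)$.

By changing at most $2(n-|B_n|)=o(n)$ values of $\pi_k$, we obtain a permutation $\sigma_k\in Y$ that fixes every index outside $B_n$. Since $\mu_{j,n}$ converges in $\mathcal W_2$, the squared norms of any $o(n)$ sample points sum to $o(n)$. Thus $|z^k-\sigma_kx^{j_k}|^2=o(n)$ as well.

The measure $\mathsf e(\sum_k\lambda_k\sigma_kx^{j_k})$ therefore converges to $\nu$. It belongs to $\mathcal H_0(\mathcal M_n)$ by Proposition 1. ∎

Let $F_n$ equal the objective of (1) on $\mathcal H_n$ and $+\infty$ elsewhere. Let $F$ equal $\frac12\mathcal W_2^2(\cdot,\mu_0)$ on $\mathcal C(\mathcal M)$ and $+\infty$ elsewhere.

**Theorem 2.** *Under Assumption 1, $F_n$ Γ-converges to $F$ on $\mathcal P_2(\mathbb R^d)$ almost surely. The functional $F$ has a unique minimizer $\mu^*$. Almost surely, $\min F_n\to\min F$, and every sequence with $F_n(\nu_n)\le\min F_n+o(1)$ converges to $\mu^*$.*

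*Proof.* Suppose $\nu_n\to\nu$ and $F_n(\nu_n)$ is finite along a subsequence. Theorem 1 gives $\nu\in\mathcal C(\mathcal M)$, so $F_n(\nu_n)\to F(\nu)$ along that subsequence. This is the liminf inequality. For $\nu\in\mathcal C(\mathcal M)$, nearest points of $\mathcal H_n$ form a recovery sequence.

For uniqueness, let $\nu,\nu'$ be minimizers. Couple $Z\sim\nu$ and $Z'\sim\nu'$ optimally with the same $X\sim\mu_0$. The law of $(Z+Z')/2$ lies in $\mathcal C(\mathcal M)$ by Lemma 1, and

$$\mathbb E\big|X-\tfrac12(Z+Z')\big|^2=2\min F-\tfrac14\mathbb E|Z-Z'|^2.$$

Hence $Z=Z'$ a.s.

Finally, $\mathcal C(\mathcal M)\cup\bigcup_n\mathcal H_n$ is compact by Theorem 1. A recovery sequence for $\mu^*$ gives $\limsup\min F_n\le\min F$. The liminf inequality then shows that the minima converge and that every limit point of near-minimizers is $\mu^*$. ∎

## 4 Examples and a geometric consequence

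### 4.1 Failure of consistency

Suppose that all the models equal $\mu$. Then $\mathcal H(\mathcal M)=\{\mu\}$, whereas $\mathcal C(\mathcal M)=\{\nu:\nu\preceq\mu\}$. The limit $\mu^*$ is the Wasserstein projection in convex order studied by Alfonsi et al. (2020) and Gozlan and Juillet (2020).

For instance, take $\mu=N(0,I_d)$ and $\mu_0=N(0,s^2I_d)$ with $0\le s<1$. The only population aggregate lies at distance $(1-s)\sqrt d$ from the target. Yet the aggregate calibrated from three independent samples of $\mu$ converges to the target. A vanishing calibration residual is therefore no evidence that the population models can be aggregated to the target.

The gap is not special to identical models. The functional $\int f^2$ is lower semicontinuous and convex along barycenters (Agueh and Carlier, 2011, Section 7). If the $f_j$ are square integrable, every member of $\mathcal H(\mathcal M)$ thus has a density. On the other hand, $\mathcal C(\mathcal M)$ contains the point mass at the mean of $\mu_1$. Hierarchical calibration is consequently inconsistent, for some targets, for *every* library satisfying Assumption 1 with square-integrable densities.

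The restrictions $d\ge2$ and $J\ge3$ cannot be dropped. For $d=1$, consistency is the result of Androulakis et al. (2025). For $J=2$, the class $\mathcal H_n$ is almost surely the unique geodesic between the two samples. It converges to the population geodesic by stability of optimal plans.

### 4.2 The convex hull of a generic triple

Let $\mathcal G(\mathcal M)$ be the smallest closed set that contains $\mathcal M$ and all geodesics between its own points. Then $\mathcal H_0(\mathcal M)\subset\mathcal G(\mathcal M)\subset\mathcal C(\mathcal M)$.

**Theorem 3.** *For $d\ge2$, the equality $\mathcal G(\mathcal M)=\mathcal C(\mathcal M)$ holds for a residual set of triples $\mathcal M\in\mathcal P_2(\mathbb R^d)^3$.*

*Proof.* Let $\mathcal M^k\to\mathcal M$. The set of $\nu$ with $\mathrm{dist}(\nu,\mathcal G(\mathcal M^k))\to0$ is closed and contains $\mathcal M$. It is stable under $\mathrm{Bar}_0$, because a unique optimal plan is the limit of any optimal plans between converging marginals. So it contains the compact set $\mathcal H_0(\mathcal M)$, on which the convergence is uniform.

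By Lemma 1(iii), every triple with $d_H(\mathcal H_0,\mathcal C)<\delta$ is therefore interior to $\{d_H(\mathcal G,\mathcal C)<\delta\}$. Such triples are dense: convolve any triple with a narrow Gaussian, take large samples, and apply Theorem 1 and Lemma 1(iii). Intersecting over $\delta=1,\frac12,\frac13,\dots$ proves the claim. ∎

## 5 Conclusions

For three or more multivariate models, sampling and repeated barycentric aggregation do not commute. The sampling error vanishes in $\mathcal W_2$, but it is enough to let successions of optimal matchings imitate arbitrary couplings. Hierarchical calibration still has a deterministic limit, namely the projection of the target onto the relaxed class.

The result is qualitative. A fixed sequence of pairwise aggregations is consistent, by stability of optimal plans, so the number of rounds needed to produce the effect must grow with $n$. We have not bounded that number, nor obtained a rate in Theorem 1. The proof also uses equal sample sizes and the connectedness of $O_1$.

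## References

Agueh, M. and G. Carlier (2011). Barycenters in the Wasserstein space. *SIAM J. Math. Anal.* 43, 904–924.

Aizenman, M. and J. L. Lebowitz (1988). Metastability effects in bootstrap percolation. *J. Phys. A* 21, 3801–3813.

Alfonsi, A., J. Corbetta and B. Jourdain (2020). Sampling of probability measures in the convex order by Wasserstein projection. *Ann. Inst. H. Poincaré Probab. Statist.* 56, 1706–1729.

Androulakis, E., G. I. Papayiannis and A. N. Yannacopoulos (2025). Barycentric model aggregation in the Wasserstein space of distributions and a variational approach to consistency. arXiv:2507.11719.

Boissard, E., T. Le Gouic and J.-M. Loubes (2015). Distribution's template estimate with Wasserstein metrics. *Bernoulli* 21, 740–759.

Bonneel, N., G. Peyré and M. Cuturi (2016). Wasserstein barycentric coordinates: histogram regression using optimal transport. *ACM Trans. Graph.* 35(4).

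Cavagnari, G., G. Savaré and G. E. Sodini (2023). A Lagrangian approach to totally dissipative evolutions in Wasserstein spaces. arXiv:2305.05211.

*Convex hulls in polyhedral spaces* (2027). Preprint, arXiv:2612.48072.

Di Marino, S., S. Farinelli and E. Naldi (2026). On the stability of proximal operators in Wasserstein spaces under different notions of convexity. arXiv:2607.08209.

Gozlan, N. and N. Juillet (2020). On a mixture of Brenier and Strassen theorems. *Proc. London Math. Soc.* 120, 434–463.

Kloeckner, B. (2010). A geometric study of Wasserstein spaces: Euclidean spaces. *Ann. Sc. Norm. Super. Pisa Cl. Sci.* 9, 297–323.

Le Gouic, T. and J.-M. Loubes (2017). Existence and consistency of Wasserstein barycenters. *Probab. Theory Related Fields* 168, 901–917.

Lytchak, A. and A. Petrunin (2021). About every convex set in any generic Riemannian manifold. arXiv:2103.15189.

Santambrogio, F. and X.-J. Wang (2016). Convexity of the support of the displacement interpolation: counterexamples. *Appl. Math. Lett.* 58, 152–158.

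Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* 36, 423–439.

Werenski, M., R. Jiang, A. Tasissa, S. Aeron and J. M. Murphy (2022). Measure estimation in the barycentric coding model. arXiv:2201.12195.

Zobel, M. and A. Munk (2026). Structure preservation of 2-Wasserstein barycenters on the real line with applications to log-concave distributions. arXiv:2611.30633.

## A Supplementary material from Section 3

The first lemma collects standard facts. For the link between convex order and convexity along all couplings, see also Di Marino et al. (2026).

**Lemma 1.** *(i) The class $\mathcal C(\mathcal M)$ is compact. It contains the law of every convex combination of random vectors whose laws belong to it, and it contains $\mathcal H(\mathcal M)$.*

*(ii) The laws of finite convex combinations of random vectors with laws in $\mathcal M$ are dense in $\mathcal C(\mathcal M)$.*

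*(iii) $d_H(\mathcal C(\mathcal M),\mathcal C(\mathcal M'))\le\max_j\mathcal W_2(\mu_j,\mu_j')$.*

*Proof.* (i) The set $\{\nu\preceq\mu_j\}$ is closed, since Lipschitz convex functions suffice to test the order. Testing with $(|z|^2-t)_+$ shows that its second moments are uniformly integrable, so it is compact. The couplings of such laws form a compact set, and $\mathcal C(\mathcal M)$ is a continuous image of its product with $\Delta_J$.

Given a convex combination, enlarge the probability space so that each term is represented as in the definition of $\mathcal C(\mathcal M)$. Group the summands by $j$ and apply Jensen's inequality.

If the law of $Z$ is a barycenter, couple $Z$ optimally with vectors $Z_k$ having the input laws. Optimality forces $Z=\sum_kw_kZ_k$ a.s., so $\mathcal C(\mathcal M)$ is stable under $\mathrm{Bar}$.

(ii) By Strassen's theorem (1965), if $\mathrm{Law}(Z_j)\preceq\mu_j$ then $Z_j=\mathbb E[X_j\mid Z_j]$ for some $X_j\sim\mu_j$ on an enlarged space. Averages of conditionally independent copies of $X_j$ converge to $Z_j$ in $L^2$.

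(iii) In a combination as in (ii), replace each vector of law $\mu_j$ by an optimally coupled vector of law $\mu_j'$. ∎

The next proof is a local-to-global argument of Tietze–Nakajima type. The use of local optimality together with generic avoidance of collisions follows Cavagnari et al. (2023). Here triangles may meet collisions of codimension two, and these need a separate argument.

**Lemma 2.** *In the proof of Proposition 1, the properties in Step 1 together with (3) imply that $\overline U$ is convex.*

*Proof.* We use the following straightening procedure. Take a polygonal path $z_0,\dots,z_m$ in $U$ with edges of length at most $\delta$. Repeatedly, in cyclic order, replace each inner vertex by the midpoint of its neighbours. The edges stay of length at most $\delta$, and the path stays in its original convex hull. This is the Gauss–Seidel iteration for the discrete Laplacian, so the path converges to $[z_0,z_m]$. If each shortcut $[z_{k-1},z_{k+1}]$ lies in $U$, then $[z_0,z_m]\subset\overline U$.

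*Step 1.* If a polygonal path in $U$ has its convex hull in $\mathcal R$, the segment between its ends lies in $U$. Indeed, by compactness there is $\delta>0$ such that points of the hull at distance at most $2\delta$ are aligned. Subdivide and straighten.

*Step 2.* The collision sets $S_{il}=\{x\in A:x_i=x_l\}$ are empty or proper affine subspaces of $A$. Those of codimension one miss $\mathrm{conv}\,U$, since $U$ is connected. Let $\Sigma$ be the union of those of codimension at least three and of the intersections of distinct ones of codimension two. We show that each $p\in\mathrm{conv}\,U\setminus\Sigma$ is the centre of an open ball $N$ in $A$ such that

$$a,b,c\in N,\quad[a,b]\cup[b,c]\subset U,\quad[a,c]\subset\mathcal R\quad\Longrightarrow\quad[a,c]\subset U.\tag{9}$$

For regular $p$ this follows from Step 1. Otherwise $p$ lies on exactly one collision subspace $S$, of codimension two. The stabilizer $\mathfrak S_p$ of $p$ fixes $S$ pointwise. Choose $N$ so small that $N\setminus S\subset\mathcal R$ and all optimal permutations of pairs in $N$ belong to $\mathfrak S_p$.

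For $x\in N$, let $x^\perp$ be the component of $x-p$ in the plane normal to $S$ within $A$. For $x,y\in N\setminus S$ and $\sigma\in\mathfrak S_p\setminus\{\mathrm{id}\}$,

$$\langle x,y-\sigma y\rangle=\langle x^\perp,y^\perp-\sigma y^\perp\rangle.$$

This is positive when $x^\perp$ and $y^\perp$ have the same direction, because $\sigma$ fixes no regular point. By compactness, there is $\vartheta>0$ such that $x,y$ are aligned whenever their normal directions differ by at most $\vartheta$.

The normal directions along $[a,b]\cup[b,c]$ fill a closed arc. If it is shorter than $\pi$, the triangle $abc$ misses $S$ and Step 1 applies.

Otherwise, the path contains two points with opposite normal directions. They violate (2) for any $i\ne l$ with $p_i=p_l$. By (3), $G\cap\mathfrak S_p$ contains some $\sigma\ne\mathrm{id}$. This permutation preserves $U\cap N$ and acts orthogonally on the normal plane with no nonzero fixed vector. It is thus a nontrivial rotation of finite order, and the images of our arc under its powers cover the circle.

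Every normal direction therefore occurs in $U\cap N$. Since $[a,c]$ misses $S$, the directions of $a$ and $c$ are joined by an arc shorter than $\pi$. Choose points of $U\cap N$ from $a$ to $c$ whose directions follow this arc in steps of at most $\vartheta$. They form a polygonal path in $U$ whose convex hull misses $S$, and Step 1 proves (9).

*Step 3.* Join two given points of $U^\circ$ by a polygonal path $y_0,\dots,y_m$ in $U^\circ$, and let $T_k=\mathrm{conv}\{y_0,y_k,y_{k+1}\}$. Almost every small perturbation of the vertices has two properties. First, each $T_k$ misses $\Sigma$, which has codimension at least three. Second, every segment between two rational convex combinations of the vertices of $T_k$ lies in $\mathcal R$. Indeed, there are countably many such segments, and the relevant collision sets have codimension at least two.

For such a path, suppose inductively that $[y_0,y_k]\subset U$. Cover $T_k$ by balls satisfying (9), and let $3\delta$ be a Lebesgue number of this cover. Subdivide the path $y_0,y_k,y_{k+1}$ rationally into edges shorter than $\delta$, and straighten it. The vertices remain rational combinations, so (9) applies to every shortcut. Thus $[y_0,y_{k+1}]\subset\overline U\cap\mathcal R=U$.

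By induction, $[y_0,y_m]\subset U$. Letting the perturbation vanish and using the density of $U^\circ$ proves the lemma. ∎

For a finite set $X\subset\mathbb R^d$, call a compact convex set $C$ *absorbing* for $X$ if there is a centre $c\in C$ such that $X\cap D(a,b)\subset C$ whenever $a,b\in C$ and $\langle a-c,b-c\rangle\ge0$.

**Lemma 3.** *Let $d\ge2$.*

*(i) Suppose that $C_n$ is absorbing for $X_n$ and converges, in the Kuratowski sense, to a set $C$ with at least two points. If $O$ is open and $\mathrm{dist}(z,X_n)\to0$ for all $z\in O$, then $\partial C\cap O=\emptyset$.*

*(ii) There is $\kappa=\kappa(d)\in(0,1)$ with the following property. If $C$ is absorbing for $X$, has diameter $s>0$ and contains $z$, then $\mathbb B(z,2s)$ contains a ball of radius $\kappa s$ disjoint from $X$.*

*Proof.* (i) Pass to a subsequence along which the centres $c_n$ converge or tend to infinity. Suppose $a\in\partial C\cap O$. For every $b\in C$ close enough to $a$, there are $a_n\to a$ and $b_n\to b$ in $C_n$ with $\langle a_n-c_n,b_n-c_n\rangle\ge0$ for large $n$. If $c_n\to a$, take $a_n=c_n$. Otherwise, use $|b_n-a_n|\le|a_n-c_n|$.

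It follows that $D(a,b)\cap O\subset C$ for all these $b$. Taking $b\ne a$ shows that $C$ has nonempty interior. A supporting hyperplane of $C$ at $a$ must be tangent to each of these balls. So all points of $C$ near $a$ lie on its normal line through $a$, which is impossible for a convex set with interior when $d\ge2$.

(ii) Otherwise, rescale a sequence of counterexamples with $\kappa\to0$ so that $z=0$ and $s=1$. A subsequence converges to a convex set of diameter one in $\mathbb B(0,1)$. This contradicts (i), with $O$ the interior of $\mathbb B(0,2)$. ∎

The last lemma uses Minty's parametrization $(z,y)\mapsto z+y$ of a monotone graph.

**Lemma 4.** *Let $\phi:\mathbb R^d\to\mathbb R$ be convex, let $b>0$, let $\Lambda\ge2$ be an integer, and let $0<r\le1/\Lambda$. Consider the points $z$ for which some $y\in\partial\phi(z)$ satisfies*

$$|z+y|\le b\qquad\text{and}\qquad\partial\phi(\mathbb B(z,r))\not\subset\mathbb B(y,\Lambda r).$$

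*These points can be covered by at most $(2b+3)^d\Lambda^{-1}r^{-d}$ balls of radius $3r$.*

*Proof.* Let $z_1,\dots,z_m$ be such points at mutual distances at least $3r$, with corresponding $y_1,\dots,y_m$. Put

$$W_k=\{z+y:\ z\in\mathbb B(z_k,r),\ y\in\partial\phi(z)\}.$$

This set is connected, because $\partial\phi$ is upper semicontinuous with nonempty compact convex values. It contains $z_k+y_k$ and a point farther than $(\Lambda-1)r$ from it. It therefore contains points at each of the distances $0,r,\dots,(\Lambda-1)r$ from $z_k+y_k$.

Monotonicity gives $|z+y-z'-y'|\ge|z-z'|$ on the graph of $\partial\phi$, so different sets $W_k$ are at least $r$ apart. We have found $m\Lambda$ points in $\mathbb B(0,b+1)$ at mutual distances at least $r$. Comparing volumes gives $m\Lambda\le(2b+3)^dr^{-d}$, and a maximal family $z_1,\dots,z_m$ yields the cover. ∎
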